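# A Spectral Theory of Model Collapse for Structure-Preserving Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup with suitably extrapolating weights reproduces the mean and covariance of a dataset, and it has been proposed as a safeguard against model collapse. We determine what happens when it is iterated on $n$ points. Every nontrivial variance-preserving weight law collapses every dataset, in any dimension, within $o(\sqrt n)$ generations. For a class of laws that includes the expanded beta weights used in practice, the collapse time is $n^{\alpha-1+o(1)}$, where $\alpha\in(1,3/2)$ solves an explicit equation. Our main result describes the whole covariance spectrum. On data with many effective dimensions, $t$ generations act like multiplying a ridge parameter by $\exp\{ct(\mathrm{df}/n)^{\alpha-1}\}$, where $\mathrm{df}$ is the surviving effective dimension and $c$ is identified exactly. We then show that a mixup rule with three parents follows the same law with $\alpha=2$ and $c=1$. In log-determinant, this rule is asymptotically optimal among all covariance-preserving generators that sample independently.

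## 1 INTRODUCTION

Mixup (Zhang et al., 2018) forms a synthetic point $Wx_i+(1-W)x_j$ from two randomly chosen data points. Weights in $[0,1]$ shrink the data. Lee et al. (2025) showed that the covariance is preserved exactly when $\mathbb E W^2=\mathbb E W$, and they constructed expanded beta (EpBeta) weights with this property. On CIFAR-10 these weights sustained accuracy through 25 rounds of resynthesis. This suggested a remedy for *model collapse*, the degradation of generators that are fed their own output (Shumailov et al., 2024).

Their theory concerns one round of synthesis. It leaves open how long the structure survives, which part of it is lost first, and whether another mixing rule does better. A moment calculation gives a misleading answer. The empirical covariance satisfies $\mathbb E S_t=(1-1/n)^tS_0$, which suggests a lifetime of order $n$, as for Gaussian refitting. In fact, repeated extrapolation occasionally amplifies a single point enormously. These rare events come to carry the expectation, while the typical dataset shrinks much sooner.

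The contributions are as follows.

- We prove a nonasymptotic square-root barrier for all variance-preserving two-parent weights, and identify the exact exponent of the collapse time for a class containing the usual EpBeta weights (Theorem 2).
- We derive a deterministic law for the covariance spectrum after many generations, with its exact constant. The ambient dimension and the initial spectrum are unrestricted (Theorem 3).
- We bound the performance of every covariance-preserving generator that samples independently, and give a training-free mixup rule that attains the bound (Theorems 4 and 5).

## 2 RELATED WORK

### 2.1 Mixup and Model Collapse

The variance condition is taken from Lee et al. (2025). A similar design principle is used for crossover in genetic algorithms (Kita and Yamamura, 1999). Alemohammad et al. (2024) proved that Gaussian refitting collapses, and Suresh et al. (2024) obtained quantitative bounds on the time scale $n$ in one dimension. Turgeman and Tirer (2026) treat Gaussian refitting with real data mixed in. We know of no earlier collapse rate for variance-preserving mixup.

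### 2.2 Particle Systems and Random Matrix Products

For infinite $n$, repeated mixup is a smoothing transform, whose fixed points can have power tails (Liu, 2000; Bassetti et al., 2011). The closest finite-population result we know is due to Cortez (2018). He showed that a scalar wealth-exchange system that is conservative only in the mean degenerates, with a rate bound of order $1/n$. Time scales of the form $n^{\alpha-1}$ also occur for semi-pushed fronts (Birzu et al., 2018; Tourniaire, 2021).

Repeated mixup is also a product of sparse random matrices. Cook and Derrida (1990) studied the top Lyapunov exponent of such products by physical methods. For dense factors with independent entries, the triangle law of Newman (1986) is universal (Hanin and Jiang, 2025). It corresponds to $\alpha=2$ below, whereas Theorem 3 describes many singular values at once with $\alpha<3/2$. Renormalized ridge parameters are familiar from free probability (Atanasov et al., 2024).

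The proof borrows Lindeberg's replacement method and the use of convexity and Hamilton–Jacobi equations for free energies (Mourrat, 2021). Its key step is to apply these to a log-determinant in which each point is weighted by the limiting contribution of its descendants.

## 3 PROPERTIES OF DATA GENERATED BY REPEATED MIXUP

### 3.1 Repeated Synthesis

Start from deterministic points $x^0_1,\dots,x^0_n\in\mathbb R^d$. Given generation $t$, the $n$ points of generation $t+1$ are independent copies of

$$Y=\sum_{l=1}^r W_l\,x^t_{I_l},\qquad \sum_{l=1}^r W_l=1 .$$

The indices $I_l$ are independent and uniform on $[n]$, and independent of the weights. Put

$$m(\nu)=\mathbb E\sum_l|W_l|^{2\nu}.$$

The rule is *variance-preserving* if $m(1)=1$. In this section $r=2$ and $(W_1,W_2)=(W,1-W)$, so the condition reads $\mathbb EW^2=\mathbb EW$.

Let $S_t$ be the empirical covariance of generation $t$, with divisor $n$. For $\lambda>0$ define

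$$H_t(\lambda)=S_t(S_t+\lambda I)^{-1},\qquad \mathrm{df}_t(\lambda)=\operatorname{tr}H_t(\lambda).$$

In noiseless linear regression, $H_t(\lambda)$ maps the true coefficients to their ridge estimate. Its trace is the effective dimension, a smoothed count of the eigenvalues above $\lambda$.

**Lemma 1 (Weight Moments).** Let $W$ be variance-preserving with $\Pr\{W\notin\{0,1\}\}>0$. Then $m(3/2)>1$. If also $W\in[-\frac12,\frac32]$, then $m'(1)<0$.

All proofs are in Appendix A.

**Definition 1.** A variance-preserving $W$ is *admissible* if it is bounded, has a density, and satisfies $m'(1)<0$. Its *collapse exponent* is the unique $\alpha>1$ with $m(\alpha)=1$.

Since $m$ is strictly convex, Lemma 1 gives $1<\alpha<3/2$. Every variance-preserving EpBeta law with $\epsilon_0,\epsilon_1\le1/2$ is admissible. This includes the choice $\epsilon_0=\epsilon_1=0.3$ of Lee et al. (2025).

### 3.2 Total Variance

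**Theorem 2 (Square-Root Barrier).**

(a) Let $W$ be variance-preserving, and let $p\in(1,2]$ satisfy $m(p)>1$. There is $C=C(W,p)$ such that, for all $n\ge C$, all datasets, all $\lambda>0$ and all $t\ge1$,

$$\mathbb E\,\mathrm{df}_t(\lambda)\le C\left(\frac{n^{p-1}\log\det(I+S_0/\lambda)}{t}\right)^{1/p}.$$

In particular, if $S_0\neq0$,

$$\mathbb E\frac{\operatorname{tr}S_t}{\operatorname{tr}S_t+\operatorname{tr}S_0}\le C\Big(\frac{n^{p-1}}t\Big)^{1/p}.$$

Unless $W\in\{0,1\}$ almost surely, some $p<3/2$ satisfies $m(p)>1$.

(b) Let $W$ be admissible, and suppose the centered initial points satisfy $\sum_i|x_i^0|^4=o\big((\sum_i|x_i^0|^2)^2\big)$. If $t=o(n^{\alpha-1})$, then $\operatorname{tr}S_t/\operatorname{tr}S_0\to1$ in probability.

For admissible weights and such data, the total variance therefore collapses after $n^{\alpha-1+o(1)}$ generations, whatever the dimension.

### 3.3 Covariance Spectrum

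Most directions are lost long before the total variance changes. To describe this we need two random variables of mean one, defined by

$$V\overset d=W_1^2V_1+W_2^2V_2,\qquad M\overset d=\sum_{l=1}^N a_lM_l. \tag{1}$$

Here $V_l$ and $M_l$ are copies of $V$ and $M$, the count $N$ is Poisson with mean 2, and each $a_l$ is drawn from the equal mixture of the laws of $W_1^2$ and $W_2^2$. Apart from the pair $(W_1,W_2)$, all variables on the right are independent. The variable $V$ comes from the ancestors of a point, and $M$ from its descendants.

We use the following known result (Liu, 2000, Theorem 2.2; see also Jelenković and Olvera-Cravioto, 2012, Theorem 4.2). Suppose positive weights $b_l$, finite in number and with nonlattice logarithms, satisfy

$$\mathbb E\sum b_l=\mathbb E\sum b_l^\alpha=1,\qquad \mathbb E\Big(\sum b_l\Big)^\alpha<\infty,\qquad \mathbb E\sum b_l^\alpha\log^+b_l<\infty$$

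for some $\alpha>1$. Then $Z\overset d=\sum b_lZ_l$ has a unique nonnegative solution of mean one, and $u^\alpha\Pr\{Z>u\}$ has a positive finite limit. This applies to both equations in (1). Define

$$c=\frac{\alpha\pi}{\sin(\pi(\alpha-1))}\;\lim_{u\to\infty}u^\alpha\Pr\{M>u\}\;\cdot\;\mathbb E\Big[\Big(\sum_{l}W_l^2V_l\Big)^\alpha-\sum_{l}(W_l^2V_l)^\alpha\Big]. \tag{2}$$

The last factor is positive and finite, because $0<(a+b)^\alpha-a^\alpha-b^\alpha\le C(ab)^{\alpha/2}$ for $a,b>0$.

Now let $n\to\infty$, allowing $d$, $\lambda$, $t$ and the data to depend on $n$. Let $k=\mathrm{df}_0(\lambda)$, and let

$$h_i=\tfrac1n(x_i^0-\bar x^0)^\top(S_0+\lambda I)^{-1}(x_i^0-\bar x^0)$$

be the ridge leverage scores, which sum to $k$. Assume

$$k\to\infty,\qquad k/n\to0,\qquad \sum_ih_i^2=o(k). \tag{3}$$

The last condition holds whenever $\max_ih_i\to0$.

**Theorem 3 (Spectral Law).** Let $W$ be admissible, assume (3), and let $t=O((n/k)^{\alpha-1})$. Let $\lambda_t$ be the unique solution of

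$$\lambda_t=\lambda\exp\Big\{c\,t\,\Big(\frac{\mathrm{df}_0(\lambda_t)}{n}\Big)^{\alpha-1}\Big\}. \tag{4}$$

Then, for every deterministic sequence of symmetric matrices $G$ with $\|G\|\le1$,

$$\operatorname{tr}\big[G\big(H_t(\lambda)-H_0(\lambda_t)\big)\big]=o_P(k).$$

In particular, $\mathrm{df}_t(\lambda)=\mathrm{df}_0(\lambda_t)+o_P(k)$.

In this sense generation $t$ looks like the original data under a larger ridge penalty. The weight law enters only through $\alpha$ and $c$. Since $G$ is arbitrary, the theorem also says how much of each group of original directions survives.

## 4 OPTIMAL STRUCTURE-PRESERVING MIXUP

### 4.1 A Limit for Independent Sampling

The following benchmark is a short consequence of the classical formula for the expected generalized variance (Wilks, 1960). For $t\ge1$ put

$$\mathcal B_t(\lambda)=\min_{y\ge0}\Big\{\log\det\big(I+e^{-y}S_0/\lambda\big)+\frac{ny^2}{2t}\Big\}.$$

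**Theorem 4 (Sampling Limit).** Consider any generator that, given the past, draws generation $t+1$ as $n$ independent points from one law with covariance $S_t$. For all $n,d,\lambda,t$ and $u>0$,

$$\Pr\big\{\log\det(I+S_t/\lambda)>\mathcal B_t(\lambda)+u\big\}\le e^{-u}.$$

### 4.2 Circular Mixup

The collapse in Section 3 is driven by weights of modulus greater than one. These are excluded if $\sum_lW_l^2=1$ holds for every draw. With two parents, that condition forces copying. With three, it leaves a circle of choices.

**Definition 2 (Circular Mixup).** Take $r=3$, draw an angle $\Theta$ from any law with a density, and set

$$W_l=\tfrac13+\tfrac23\cos(\Theta+2\pi l/3),\qquad l=1,2,3.$$

Then $\sum_lW_l=\sum_lW_l^2=1$ and $W_l\in[-\frac13,1]$. Concentrating $\Theta$ near $0$ keeps each synthetic point close to one parent.

**Theorem 5 (Optimality).** For circular mixup, Theorem 3 holds with $\alpha=2$ and $c=1$. If in addition $\|S_0\|=O(\lambda)$, then for $1\le t=O(n/k)$,

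$$\log\det(I+S_t/\lambda)=\mathcal B_t(\lambda)+o_P(k).$$

A third parent thus lengthens the time scale from $o(\sqrt{n/k})$ to $n/k$. No generator covered by Theorem 4 improves on the resulting log-determinant to leading order.

## 5 EXAMPLES

Both examples assume (3) and apply to either rule, with the corresponding $\alpha$ and $c$.

**Whitened Data.** Let $S_0=I_d$ and $t\sim\tau(n/d)^{\alpha-1}$ with $\tau>0$. For fixed $\lambda$, the ratio $\mathrm{df}_t(\lambda)/d$ converges in probability to the solution $\delta\in(0,1)$ of

$$\lambda=\frac{1-\delta}{\delta}\,e^{-c\tau\delta^{\alpha-1}}.$$

This determines the limiting eigenvalue distribution, which has mean one. For two parents, $1/\lambda-\delta\sim c\tau\lambda^{-\alpha}$ as $\lambda\to\infty$, so its variance is infinite. As $\tau\to\infty$ we have $\delta\to0$. A check of the total variance therefore passes while almost all directions disappear.

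**Power-Law Spectra.** Let $S_0$ have eigenvalues $j^{-a}$, $1\le j\le d$, with $a>1$. Let $k=o(d)$ and $t\sim\tau(n/k)^{\alpha-1}$. Then $\mathrm{df}_0(\lambda e^y)/k\to e^{-y/a}$. The retained fraction $\mathrm{df}_t(\lambda)/k$ therefore tends to the solution of

$$\delta=\exp(-c\tau\delta^{\alpha-1}/a).$$

The fine structure, which corresponds to large $k$, is lost first.

## 6 CONCLUSION

Preserving covariance in each round does not protect two-parent mixup from collapse. Its lifetime is polynomially shorter than the limit imposed by independent sampling, and equation (4) describes the loss throughout the spectrum. Circular mixup closes this gap.

The results have limits. They are statements about large $n$, we report no experiments, and they do not contradict the 25-round experiment of Lee et al. (2025). For bounded effective dimension we obtain the exponent but no limit law. Optimality refers to covariance, and not to higher moments or class structure. Finally, Theorem 4 needs independence: jointly orthogonal mixing can keep the sample covariance exactly (Ting et al., 2008).

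## A PROOFS

### A.1 Preliminaries

For $K\succeq0$ write $F(K)=\log\det(I+K)$ and $H(K)=K(I+K)^{-1}$. The Schatten norms are $\|\cdot\|_p$. We write $\langle a,b\rangle_Q=a^\top Qb$ and $|a|_Q^2=\langle a,a\rangle_Q$.

For a dataset $x$, let $K=\sum_ix_ix_i^\top$. Let $\xi,\xi',\xi_l$ denote independent uniform draws from $x$, and let $Y=\sum_lW_l\xi_l$. Variance preservation gives $\mathbb E\sum_{l\ne l'}W_lW_{l'}=0$, so $\mathbb E\,YY^\top=K/n$ for any choice of origin. Hence $K_t=\sum_ix_i^tx_i^{t\top}$ is a martingale. Mixup commutes with affine maps.

**Ancestral trees.** Trace a point of generation $\ell$ back through its parents. Conditional on having no repeated ancestor in generations $1,\dots,\ell-1$, it has the law of

$$\sum_vw_v\xi_v. \tag{5}$$

Here $v$ runs over the leaves of the complete $r$-ary tree of depth $\ell$, the weight $w_v$ is the product of the weights on the path to $v$, and the $\xi_v$ are independent draws from generation 0. Thus $\mathbb E\sum_v|w_v|^{2\nu}=m(\nu)^\ell$. Likewise, with probability $1-O_\ell(1/n)$, two given points can be coupled with independent copies of (5).

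**Two inequalities.** For $1\le p\le2$, McCarthy (1967) proved $\|A+B\|_p^p+\|A-B\|_p^p\le2\|A\|_p^p+2\|B\|_p^p$. By symmetrization, independent random matrices or scalars therefore satisfy

$$\mathbb E\Big\|\sum_j(Z_j-\mathbb EZ_j)\Big\|_p^p\le2^p\sum_j\mathbb E\|Z_j\|_p^p. \tag{6}$$

Next, suppose $g(0)=0$ and $|g'(h)|\le Ch^{\nu-1}$ with $\nu\ge1$. The mean value theorem, applied around the longest $a_l$, gives

$$\Big|g\Big(\big|\textstyle\sum_la_l\big|^2\Big)-\sum_lg(|a_l|^2)\Big|\le C'\sum_{l\ne l'}|a_l|^{2\nu-1}|a_{l'}|. \tag{7}$$

If $a_l=W_l\xi_l$ with bounded weights and $\nu\le3/2$, Jensen's inequality bounds the expected right side by $C(\operatorname{tr}K/n)^\nu$.

**Lemma A.1.** Let $K,\tilde K\succeq0$, $\Delta=\tilde K-K$, $Q=(I+K)^{-1}$, $\tilde Q=(I+\tilde K)^{-1}$ and $1<p\le2$. Then

$$\operatorname{tr}[(\tilde Q-Q)K(\tilde Q-Q)]\le\|\Delta\|_p^p,\qquad 0\le F(K)+\operatorname{tr}Q\Delta-F(\tilde K)\le\|\Delta\|_p^p.$$

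*Proof.* We have $\tilde Q-Q=-Q\Delta\tilde Q$ and $\|\tilde Q-Q\|\le1$. For the conjugate exponent $p'\ge p$, it follows that $\|\tilde Q-Q\|_{p'}\le\|\Delta\|_p^{p-1}$. The first trace equals $-\operatorname{tr}[(\tilde Q-Q)(KQ)\Delta\tilde Q]$, and Hölder's inequality applies because $\|KQ\|\le1$. The second expression is nonnegative by concavity. It equals $\int_0^1\operatorname{tr}[(Q-(I+K+s\Delta)^{-1})\Delta]\,ds$, and Hölder's inequality applies again. ∎

### A.2 Proofs of Lemma 1 and Theorem 2(a)

*Proof of Lemma 1.* Since $\mathbb EW(1-W)=0$, the assumption forces $\Pr\{W\notin[0,1]\}>0$. Also $|w|^3+|1-w|^3\ge1-3w(1-w)$, strictly outside $[0,1]$. Hence $m(3/2)>1$.

Next, $m'(1)=2\mathbb Eg(W)$, where

$$g(w)=w^2\log|w|+(1-w)^2\log|1-w|+w(1-w).$$

On $(0,1)$, the inequality $\log u<u-1$ gives $g<0$. For $w=1+s$ with $0<s\le1/2$, the inequality $\log w\le s/\sqrt w$ gives

$$g(w)\le s^2\Big(\frac w{1+\sqrt w}+\log s\Big)\le s^2(0.675-\log2)<0.$$

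The symmetry $g(w)=g(1-w)$ covers $[-\frac12,0)$. ∎

*Proof of Theorem 2(a).* Center the initial data and divide them by $\sqrt{n\lambda}$. Let $C_t$ be the centered scatter matrix of generation $t$, which equals the original $S_t/\lambda$. Put $F_t=F(C_t)$ and $D_t=\operatorname{tr}H(C_t)$. Let $h_i^t\le1$ be the leverage scores of generation $t$, and put $U_t=\sum_i(h_i^t)^p$. Then

$$n^{1-p}D_t^p\le U_t\le D_t\le F_t.$$

Since $\mathbb E[C_{t+1}\mid x^t]=(1-1/n)C_t$, concavity and monotonicity make $D_t$ a supermartingale.

Choose $\ell$, and then $b$, so that $\mathbb E[\sum_v|w_v|^{2p};\sum_v|w_v|\le b]\ge10^5$. Put $Q=(I+C_0)^{-1}$ and $y_i=Q^{1/2}x_i^\ell$. For $n\ge4^\ell$, the event leading to (5) has probability at least $1/2$. Independent centered vectors satisfy $\mathbb E|\sum\eta_v|^{2p}\ge2^{-2p}\sum\mathbb E|\eta_v|^{2p}$, by symmetrization and Jensen's inequality. Since $|\xi_v|_Q\le1$, we obtain

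$$\mathbb E\sum_i|y_i|^{2p}\mathbf 1\{|y_i|\le b\}\ge\frac{10^5}{32}U_0. \tag{8}$$

Let $\Omega=Q^{1/2}(I+C_\ell)Q^{1/2}=Q+\sum_i(y_i-\bar y)(y_i-\bar y)^\top$, with eigenvalues $\rho_j$. The martingale property gives $\mathbb E[\operatorname{tr}\Omega+n|\bar y|^2]=d$. Also $\log\det\Omega=F_\ell-F_0$. Therefore

$$F_0-\mathbb EF_\ell=\mathbb E\Big[\sum_j(\rho_j-1-\log\rho_j)+n|\bar y|^2\Big]. \tag{9}$$

Let $P$ project onto the eigenspaces with $\rho_j>2$. Since $h_i^\ell=|y_i-\bar y|^2_{\Omega^{-1}}$, we have $|(I-P)(y_i-\bar y)|^2\le2h_i^\ell$. Moreover,

$$\sum_i|P(y_i-\bar y)|^2\le\operatorname{tr}P\Omega\le7\sum_j(\rho_j-1-\log\rho_j).$$

One of the three vectors $\bar y$, $P(y_i-\bar y)$ and $(I-P)(y_i-\bar y)$ has norm at least $|y_i|/3$. Hence

$$|y_i|^{2p}\mathbf 1\{|y_i|\le b\}\le324(h_i^\ell)^p+9b^{2p-2}\big(|\bar y|^2+|P(y_i-\bar y)|^2\big).$$

Together with (8) and (9), this gives

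$$2U_0\le\mathbb EU_\ell+C(F_0-\mathbb EF_\ell).$$

Apply this inequality from the times $j\ell$, $0\le j\le\lfloor t/\ell\rfloor$, and sum. Using $0\le U\le F$ and $\mathbb EF_s\le F_0$, we get $\sum_j\mathbb EU_{j\ell}\le(C+1)F_0$. There are at least $t/\ell$ terms, and each is at least $n^{1-p}(\mathbb ED_t)^p$. This proves the first bound.

For the second, take $\lambda=\operatorname{tr}S_0$. Then $F_0\le1$ and $\mathrm{df}_t(\lambda)\ge\operatorname{tr}S_t/(\operatorname{tr}S_t+\lambda)$. Finally, $m(p)\to m(3/2)>1$ as $p\uparrow3/2$. ∎

### A.3 Moment Bounds and Proof of Theorem 2(b)

Sections A.3–A.6 treat two cases together.

- *Two parents.* The weight is admissible. Fix $p\in(1,\alpha)$ and put $q=p$.
- *Circular mixup.* Put $\alpha=2$, $c=1$, $p=3/2$, $q=3$ and $V=M=1$.

In both cases $m(p)<1$, $m(q)<1$, and $V$ and $M$ have finite $p$-th moments. Write $c_*=c/\alpha$. Given $1\le k\le n$ and $L>0$, set

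$$\varepsilon=k/n,\qquad \sigma=\inf\{t:\operatorname{tr}K_t>Lk\},\qquad \psi(h)=\min(h,h^2).$$

**Lemma A.2.** If $\nu>1$ and $m(\nu)<1$, there is $\theta<1$ such that

$$\mathbb E\Big[\sum_i|x_i^t|^{2\nu};\sigma\ge t\Big]\le\theta^t\sum_i|x_i^0|^{2\nu}+C_Ln\varepsilon^\nu. \tag{10}$$

Moreover,

$$\mathbb E\sum_{s<t\wedge\sigma}\sum_i\psi(|x_i^s|^2)\le C\sum_i\big(|x_i^0|^{2p}+|x_i^0|^4\big)+C_Ltn\varepsilon^\alpha. \tag{11}$$

*Proof.* By (7), Jensen's inequality and Young's inequality,

$$\mathbb E|Y|^{2\nu}\le m(\nu)\mathbb E|\xi|^{2\nu}+C\,\mathbb E|\xi|^{2\nu-1}\mathbb E|\xi|\le\theta\,\mathbb E|\xi|^{2\nu}+C(\mathbb E|\xi|^2)^\nu.$$

Iteration gives (10). For circular mixup, (11) follows by summing (10) with $\nu=2$.

For two parents, put $\gamma=\alpha-p$ and $\chi(h)=h^\alpha/(1+h^\gamma)\le h^p$. Tilting by $|W_l|^{2\alpha}$ defines a probability measure, since $m(\alpha)=1$. Under it, $|W_l|^{-2\gamma}$ has mean $m(p)$. Concavity of $v\mapsto v/(v+h^\gamma)$ then gives

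$$\sum_l\mathbb E\chi(W_l^2h)\le\frac{m(p)h^\alpha}{m(p)+h^\gamma}\le\chi(h)-\frac{(1-m(p))h^{\alpha+\gamma}}{(1+h^\gamma)^2}\le\chi(h)-\frac{1-m(p)}4\psi(h).$$

The last step uses $\alpha+\gamma<2$ and $\alpha-\gamma>1$. Also $|\chi'(h)|\le\alpha h^{\alpha-1}$. By (7), before time $\sigma$ the conditional expected increment of $\sum_i\chi(|x_i|^2)$ is at most

$$-\tfrac14(1-m(p))\sum_i\psi(|x_i|^2)+C_Ln\varepsilon^\alpha.$$

Summing over time proves (11). ∎

*Proof of Theorem 2(b).* Center and scale so that $\operatorname{tr}K_0=1$, and take $k=1$, $L=2$. Hölder's inequality gives $\sum_i|x_i^0|^{2p}\to0$, so the right side of (11) tends to zero.

The martingale $\operatorname{tr}K_{t\wedge\sigma}-1$ is a sum of conditionally centered variables $|Y|^2$. Split each according to whether $|Y|^2\le1$. Bound the small parts in $L^2$ and the large parts in $L^1$. Since $\mathbb E\psi(|Y|^2)\le C\,\mathbb E\psi(|\xi|^2)$, both parts vanish by (11). Thus $\Pr\{\sigma>t\}\to1$ and $\operatorname{tr}K_t\to1$ in probability. Centering removes $n|\bar x^t|^2$, whose mean is $1-(1-1/n)^t\to0$. ∎

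### A.4 One Generation

From now on $k\to\infty$ and $\varepsilon\to0$. For a dataset $x$, put $Q=(I+K)^{-1}$ and $D=\operatorname{tr}H(K)=\sum_i|x_i|_Q^2$. With independent copies $M_i$ of $M$, define

$$\Phi(x)=\mathbb EF\Big(\sum_iM_ix_ix_i^\top\Big),\qquad \mathcal D(x)=\mathbb E[\Phi(x^1)\mid x^0=x]-\Phi(x).$$

Lemma A.1 and (6) give

$$0\le F(K)-\Phi(x)\le C\sum_i|x_i|^{2p}. \tag{12}$$

Call a sequence of datasets *tame* if $\mathbb E|\xi|^{2q}=O(\varepsilon^q)$. Tameness implies $\operatorname{tr}K=O(k)$ and $\sum_i|x_i|^{2p}=O(n\varepsilon^p)=o(k)$. It also implies

$$\mathbb E\langle\xi,\xi'\rangle_Q^2=\frac{\operatorname{tr}(H(K)^2)}{n^2}=O(\varepsilon^2/k)=o(\varepsilon^2). \tag{13}$$

We measure the distance of the leverage distribution from equilibrium by

$$\Lambda(x)=\int_0^1\Big|\mathbb Ee^{-\omega|\xi|_Q^2/\varepsilon}-\mathbb Ee^{-\omega(D/k)V}\Big|\,d\omega.$$

**Lemma A.3 (Drift).**

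(a) For two parents, $|\mathcal D(x)|\le C_Ln\varepsilon^\alpha$ whenever $\operatorname{tr}K\le Lk$. For circular mixup, $|\mathcal D(x)|\le C\sum_i|x_i|^4$.

(b) Along a tame sequence with $\Lambda(x)\to0$,

$$\mathcal D(x)=-c_*n(D/n)^\alpha+o(n\varepsilon^\alpha).$$

*Proof.* Put $\varphi(h)=\mathbb E[hM-\log(1+hM)]$. For two parents, the tail of $M$ gives $0\le\varphi'(h)\le Ch^{\alpha-1}$. By dominated convergence, as $h\downarrow0$,

$$\varphi(h)=\int_0^\infty\frac u{1+u}\Pr\{hM>u\}\,du\sim\frac{\pi\lim_u u^\alpha\Pr\{M>u\}}{\sin(\pi(\alpha-1))}\,h^\alpha. \tag{14}$$

For circular mixup, $\varphi(h)\le h^2/2$ and $\varphi(h)\sim h^2/2$.

*Replacement.* Let $Z_1,\dots,Z_n$ be independent copies of $MYY^\top$. Independently, let $Z_1',\dots,Z_n'$ be independent copies of

$$Z'=\sum_{l=1}^Na_lM_l\xi_l\xi_l^\top\quad\text{(two parents)},\qquad Z'=K/n\quad\text{(circular)}.$$

All these matrices have mean $K/n$. Poisson thinning and (1) show that $\sum_jZ_j'$ has the law of $\sum_iM_ix_ix_i^\top$. Hence $\mathcal D=\mathbb EF(\sum Z_j)-\mathbb EF(\sum Z_j')$. Put

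$$B_j=I+\sum_{i<j}Z_i+\sum_{i>j}Z_i',\qquad Q_j=B_j^{-1}\preceq I.$$

Telescoping gives

$$\mathcal D=\sum_j\mathbb E[\log\det(B_j+Z_j)-\log\det(B_j+Z_j')].$$

Condition on $B_j$. Adding $Z_j$ increases $\log\det B_j$ on average by $\mathbb E|\xi|_{Q_j}^2-\mathbb E\varphi(|Y|_{Q_j}^2)$.

For two parents, let $u_l=a_lM_l|\xi_l|_{Q_j}^2$. Adding $Z_j'$ gives an increase between $\log(1+\sum u_l)$ and $\sum\log(1+u_l)$. These bounds differ by at most $\sum_{l<l'}u_lu_{l'}$, whose mean is at most $\frac12(\operatorname{tr}K/n)^2$. The upper bound has mean $\mathbb E|\xi|_{Q_j}^2-\sum_l\mathbb E\varphi(W_l^2|\xi_l|_{Q_j}^2)$. The linear terms cancel, and for $\operatorname{tr}K=O(k)$ we obtain

$$\mathcal D=-\sum_j\mathbb E\Big[\varphi(|Y|_{Q_j}^2)-\sum_{l=1}^2\varphi(W_l^2|\xi_l|_{Q_j}^2)\Big]+O(n\varepsilon^2). \tag{15}$$

For circular mixup, adding $K/n$ gives an increase of $\mathbb E|\xi|_{Q_j}^2$, up to an error of at most $\frac1{2n^2}\operatorname{tr}((Q_jK)^2)=\frac12\mathbb E\langle\xi,\xi'\rangle_{Q_j}^2$. Hence

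$$\mathcal D=-\sum_j\mathbb E\varphi(|Y|_{Q_j}^2)+O\Big(\sum_j\mathbb E\langle\xi,\xi'\rangle_{Q_j}^2\Big). \tag{16}$$

In both formulas, the draws and weights are independent of $Q_j$. Part (a) follows from (7) and (15), and directly from (16).

*Asymptotics.* Pass to a subsequence on which $D/k\to\delta$, and take any sequence of indices $j=j_n$. By (6) and tameness,

$$\mathbb E\|B_j-I-K\|_p^p\le C\sum_i|x_i|^{2p}+C\|K/n\|_p^p=o(k).$$

Lemma A.1 gives $\mathbb E|(Q_j-Q)\xi|^2=o(\varepsilon)$. Together with (13), this yields

$$|\xi|_{Q_j}^2=|\xi|_Q^2+o_P(\varepsilon),\qquad \langle\xi,\xi'\rangle_{Q_j}=o_P(\varepsilon).$$

The variables $|\xi|_Q^2/\varepsilon$ have bounded means, so $\Lambda\to0$ implies that they converge in law to $\delta V$. Therefore $|\xi_l|_{Q_j}^2/\varepsilon$ and $|Y|_{Q_j}^2/\varepsilon$ converge in law, jointly with the weights, to $\delta V_l$ and $\delta\sum_lW_l^2V_l$.

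After division by $\varepsilon^\alpha$, the bracket in (15) is bounded in $L^p$. This follows from (7) and tameness, because $2\alpha-1<2$. Its expectation therefore converges to $c_*\delta^\alpha$, by (14) and (2).

After division by $\varepsilon^2$, the variables in (16) are bounded in $L^{3/2}$, because $q=3$. Their expectations converge to $\delta^2/2$ and $0$. Since the subsequence and $j_n$ were arbitrary, (b) follows. ∎

**Lemma A.4 (Equilibration).** If $\mathbb E|\xi|^{2q}\le L'\varepsilon^q$ in generation 0, then for each fixed $\ell$,

$$\limsup_n\mathbb E\Lambda(x^\ell)\le C_{L'}\,m(p)^{\ell/p}.$$

*Proof.* Let $K,Q,D$ refer to generation 0, and $K_\ell,Q_\ell,D_\ell$ to generation $\ell$. Since the weights are bounded, applying (6) at each step shows that $\mathbb E\|K_\ell-K\|_p^p$ and $\mathbb E|\operatorname{tr}Q(K_\ell-K)|^p$ are at most $C_\ell\sum_i|x_i^0|^{2p}=o(k)$.

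Put $u_i=|x_i^\ell|_Q^2$. Lemma A.1, applied with $K_\ell$ as the base matrix, and the Cauchy–Schwarz inequality give

$$\sum_i\big||x_i^\ell|_{Q_\ell}^2-u_i\big|\le(\operatorname{tr}K_\ell)^{1/2}\|K_\ell-K\|_p^{p/2}=o_P(k).$$

Also $\sum_iu_i=D+o_P(k)$, so $D_\ell=D+o_P(k)$. It therefore suffices to compare the empirical law of the $u_i/\varepsilon$ with the law of $(D/k)V$.

By exchangeability and the two-point version of (5), the average $n^{-1}\sum_ie^{-\omega u_i/\varepsilon}$ has variance $o(1)$. By (5) and (13), its mean is

$$\mathbb E\exp\Big(-\omega\sum_vw_v^2|\xi_v|_Q^2/\varepsilon\Big)+o(1).$$

On the other hand, $V\overset d=\sum_vw_v^2V_v$ with independent copies $V_v$. The variables $|\xi_v|_Q^2/\varepsilon-(D/k)V_v$ are independent and centered, with $p$-th moments at most $C_{L'}$. Conditioning on the weights and using (6),

$$\mathbb E\Big|\sum_vw_v^2\big(|\xi_v|_Q^2/\varepsilon-(D/k)V_v\big)\Big|^p\le C_{L'}m(p)^\ell.$$

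The claim follows because $u\mapsto e^{-\omega u}$ is 1-Lipschitz on $[0,\infty)$. ∎

### A.5 Many Generations

In this section the initial data satisfy

$$\operatorname{tr}K_0=O(k),\qquad\max_i|x_i^0|=O(1),\qquad\sum_i|x_i^0|^4=o(k). \tag{17}$$

Hence $\sum_i|x_i^0|^{2\nu}=o(k)$ for every $\nu>1$. By the maximal inequality, $\Pr\{\sigma<\infty\}\le C/L$. Fix $\bar\tau>0$ and put $\bar t=\lceil\bar\tau\varepsilon^{1-\alpha}\rceil$, so that $\bar t\,n\varepsilon^\alpha=O(k)$.

**Lemma A.5.** Let $D_s=\operatorname{tr}H(K_s)$. Uniformly over deterministic $t\le\bar t$,

$$F(K_t)-F(K_0)+c_*n^{1-\alpha}\sum_{s<t}D_s^\alpha=o_P(k).$$

*Proof.* It suffices to argue on $\{\sigma=\infty\}$ for each fixed $L$. By (10) and (12), we may replace $F(K_t)$ and $F(K_0)$ by $\Phi(x^t)$ and $\Phi(x^0)$. We treat the martingale and drift parts of $\Phi(x^t)$ separately.

Deleting a point $Y$ from a dataset lowers $\Phi$ by an amount between $0$ and $\mathbb E_M\log(1+M|Y|^2)\le\log(1+|Y|^2)$. Since $\log^2(1+h)\le\psi(h)$, the Efron–Stein inequality gives

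$$\operatorname{Var}(\Phi(x^{s+1})\mid x^s)\le C\sum_i\psi(|x_i^s|^2).$$

By (11), the martingale part stopped at $\bar t\wedge\sigma$ has variance $O(k)$. It is therefore $o_P(k)$.

For the drift, put $e_s=\mathcal D(x^s)+c_*n(D_s/n)^\alpha$ and $s_0=\lceil\log^2(1/\varepsilon)\rceil$. By Lemma A.3(a), and by (10) with $\nu=2$ in the circular case,

$$\mathbb E\sum_{s<s_0\wedge\sigma}|e_s|=o(k).$$

For $s\ge s_0/2$, (10) with $\nu=q$ shows that $\varepsilon^{-q}n^{-1}\sum_i|x_i^s|^{2q}\,\mathbf 1\{\sigma\ge s\}$ has mean at most $C_L$. Since $L$ is arbitrary, these variables are tight without the indicator, uniformly in $s$. Apply Lemma A.4 from time $s-\ell$, and let $n\to\infty$, then $\ell\to\infty$, then $L'\to\infty$. This gives

$$\sup_{s\ge s_0}\mathbb E\Lambda(x^s)\to0.$$

Lemma A.3(b) now implies that $e_s/(n\varepsilon^\alpha)\to0$ in probability, uniformly in $s\ge s_0$. On $\{\sigma>s\}$ these ratios are bounded for two parents. They are bounded in $L^{3/2}$ for circular mixup, by Lemma A.3(a) and (10). Hence

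$$\mathbb E\sum_{s_0\le s<\bar t\wedge\sigma}|e_s|=o(\bar t\,n\varepsilon^\alpha)=o(k).\qquad∎$$

The next lemma is deterministic.

**Lemma A.6.** Let $f_n$ be measurable on $[0,\bar\tau]\times\mathbb R$ and twice differentiable in $z$. Suppose $f_n$, $\partial_zf_n$ and $\partial_z^2f_n$ take values in $[0,Le^z]$. Put

$$g_n(\tau,z)=f_n(0,z)-c_*\int_0^\tau(\partial_zf_n(s,z))^\alpha\,ds.$$

If $f_n-g_n\to0$ in $L^1_{\rm loc}$, then, locally uniformly,

$$g_n(\tau,z)-\min_{\delta\ge0}\big\{f_n(0,z-c\tau\delta^{\alpha-1})+(\alpha-1)c_*\tau\delta^\alpha\big\}\to0.$$

*Proof.* The $g_n$ are locally bounded and locally Lipschitz, uniformly in $n$. Along a subsequence, $g_n\to f$ locally uniformly and $f_n(s,\cdot)\to f(s,\cdot)$ for almost every $s$. The bounds on second derivatives give convergence of the first derivatives for these $s$.

By continuity of $f$, the derivative bounds pass to $f(s,\cdot)$ for every $s$. Hence $u=\partial_zf$ is jointly continuous, with $0\le u\le Le^z$. It follows that $f$ is $C^1$ and

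$$\partial_\tau f=-c_*u^\alpha.$$

For $v\ge0$ let $\mathcal L(v)=\max_{u\ge0}(uv-c_*u^\alpha)$. This function is convex, and $\mathcal L(c\delta^{\alpha-1})=(\alpha-1)c_*\delta^\alpha$. Along a nondecreasing $C^1$ path $\zeta$,

$$\frac d{ds}f(s,\zeta(s))\le\mathcal L(\zeta'(s)).$$

Equality holds if $\zeta'=c\,u(s,\zeta)^{\alpha-1}$. By Peano's theorem and the bound on $u$, this equation has a backward solution on $[0,\tau]$ with $\zeta(\tau)=z$. Straight paths give one inequality in the Hopf–Lax formula

$$f(\tau,z)=\min_{v\ge0}\{f(0,z-\tau v)+\tau\mathcal L(v)\}.$$

The backward solution and Jensen's inequality give the other.

Finally, the minimum in the statement may be restricted to $\delta\le Le^z$, since the objective is nondecreasing beyond that point. It therefore converges to the same limit. Every subsequence has such a further subsequence, which proves the lemma. ∎

**Lemma A.7.** Under (17), for $t\le\bar t$,

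$$F(K_t)=\min_{D\ge0}\Big\{F\big(e^{-ct(D/n)^{\alpha-1}}K_0\big)+(\alpha-1)c_*tn(D/n)^\alpha\Big\}+o_P(k). \tag{18}$$

Let $(y,D)$ be the unique solution of

$$y=ct(D/n)^{\alpha-1},\qquad D=\operatorname{tr}H(e^{-y}K_0). \tag{19}$$

Then $\operatorname{tr}G(H(K_t)-H(e^{-y}K_0))=o_P(k)$ for deterministic symmetric $G$ with $\|G\|\le1$.

*Proof.* For $K(\theta)=e^{\theta G/2}Ke^{\theta G/2}$, direct differentiation gives

$$\frac d{d\theta}F(K(\theta))=\operatorname{tr}GH,\qquad \frac{d^2}{d\theta^2}F(K(\theta))=\operatorname{tr}(GQGH)\in[0,\operatorname{tr}H], \tag{20}$$

where $H=H(K(\theta))$ and $Q=I-H$.

Set $f_n(\tau,z)=k^{-1}F(e^zK_{\lfloor\tau\varepsilon^{1-\alpha}\rfloor})$, enlarging $\bar\tau$ slightly if necessary. On $\{\sigma=\infty\}$, (20) with $G=I$ gives the bounds required in Lemma A.6. Apply Lemma A.5 to the data $e^{z/2}x_i^0$. It shows that $f_n-g_n\to0$ in probability for each $z$, uniformly over deterministic $\tau$.

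On $\{\sigma=\infty\}$, local boundedness and Fubini's theorem give convergence in probability in $L^1_{\rm loc}$. Lemma A.6 at $\tau=t\varepsilon^{\alpha-1}$ and $z=0$ proves (18), after letting $L\to\infty$. Differentiating in $D$ shows that the minimum is attained at the solution of (19).

For fixed $\theta\in[-1,1]$, the data $e^{\theta G/2}x_i^0$ also satisfy (17). Put $a(\theta)=F(K_t(\theta))$ and $b(\theta)=F(e^{-y}K_0(\theta))$. Use (18) for these data, with the minimizer for $\theta=0$ as a competitor. This gives

$$a(\theta)-a(0)\le b(\theta)-b(0)+o_P(k).$$

By (20), $a$ is convex and $b''=O(k)$. Hence

$$\theta\big(a'(0)-b'(0)\big)\le C\theta^2k+o_P(k).$$

Use both signs of $\theta$ and let $\theta\to0$. ∎

### A.6 Proofs of Theorems 3 and 5

Center the initial data and divide by $\sqrt{n\lambda}$, so that $K_0=S_0/\lambda$. The matrices $H(K_t)$ and $H_t(\lambda)$ differ by a matrix of rank at most one and norm at most one. Equation (19) is (4) with $\lambda_t=\lambda e^y$. It remains to reduce (3) to (17).

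**Capping the spectrum.** Fix $R\ge1$. Let $P$ project onto the eigenspaces of $K_0$ with eigenvalues $\mu>R$. Its rank $\rho$ is at most $2k$. Let $T$ multiply these eigenspaces by $\sqrt{R/\mu}$ and act as the identity on $\ker P$.

The data $\hat x_i^0=Tx_i^0$ satisfy $|\hat x_i^0|^2\le(1+R)h_i$, and so they satisfy (17). Lemma A.7 applies to them. Write $(\hat y,\hat D)$ for their solution of (19). Since $D,\hat D\le k$, both $y$ and $\hat y$ are bounded independently of $R$. Taking $G=P$ in Lemma A.7 gives

$$\operatorname{tr}P(I+\hat K_t)^{-1}=\frac{\rho}{1+e^{-\hat y}R}+o_P(k)\le\frac{Ck}R+o_P(k). \tag{21}$$

**Comparing generation $t$.** Let $X$ be the $n\times d$ data matrix at time $t$, and let $\hat X=XT$. Let $\Pi$ and $\hat\Pi$ be the orthogonal projections onto the $d$-dimensional graphs

$$\{(v,Xv)\}=\{(Tv,\hat Xv)\}\qquad\text{and}\qquad\{(v,\hat Xv)\}.$$

Their upper left blocks are $(I+K_t)^{-1}$ and $(I+\hat K_t)^{-1}$. The distance from $(v,\hat Xv)$ to the first graph is at most $|(I-T)v|\le|Pv|$. Summing squares over an orthonormal basis of the second graph gives

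$$\|\Pi-\hat\Pi\|_2^2=2\|(I-\Pi)\hat\Pi\|_2^2\le2\operatorname{tr}P(I+\hat K_t)^{-1}.$$

The graphs agree over $\ker P$, so $\Pi-\hat\Pi$ has rank at most $2\rho$. With (21), this gives

$$\|H(K_t)-H(\hat K_t)\|_1\le CkR^{-1/2}+o_P(k).$$

**Comparing the deterministic terms.** For bounded $w\ge0$,

$$\|H(e^{-w}K_0)-H(e^{-w}\hat K_0)\|_1\le Ck/R.$$

The map $D\mapsto\operatorname{tr}H(e^{-ct(D/n)^{\alpha-1}}K_0)$ is nonincreasing, so $|D-\hat D|\le Ck/R$. The matrices $H(e^{-y}K_0)$ and $H(e^{-\hat y}K_0)$ are ordered. Their trace-norm distance is therefore the difference of their traces, which is at most $Ck/R$.

Combining these estimates with Lemma A.7 for the capped data, we obtain

$$\big|\operatorname{tr}G\big(H(K_t)-H(e^{-y}K_0)\big)\big|\le CkR^{-1/2}+o_P(k),$$

with $C$ independent of $R$. Letting $R\to\infty$ proves Theorem 3 and the first assertion of Theorem 5.

If $\|S_0\|=O(\lambda)$, then (17) holds without capping. For $\alpha=2$ and $c=1$, the minimum in (18) is $\mathcal B_t(\lambda)$. Centering generation $t$ changes $F(K_t)$ by at most $n|\bar x^t|^2$, whose mean is at most $(t/n)\operatorname{tr}K_0=O(1)$. This proves the second assertion. ∎

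### A.7 Proof of Theorem 4

Let $e_j(S)$ be the sum of the principal $j\times j$ minors of $S$. Apply the Cauchy–Binet formula to the vectors $(1,Y_i)$, with each $Y_i$ restricted to $j$ coordinates. Independence gives Wilks's identity

$$\mathbb E[e_j(S_{t+1})\mid\text{past}]=e_j(S_t)\prod_{i=1}^j(1-i/n)_+\le e^{-j^2/(2n)}e_j(S_t).$$

For every $y\ge0$ we have $tj^2/(2n)\ge jy-ny^2/(2t)$. Therefore

$$\mathbb E\det(I+S_t/\lambda)\le\sum_je_j(S_0/\lambda)\,e^{-tj^2/(2n)}\le e^{ny^2/(2t)}\det(I+e^{-y}S_0/\lambda).$$

Minimize over $y$ and apply Markov's inequality. ∎
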